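# Near-optimal sampling for stable sparse recovery with Slepian prolate functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many point samples are needed to recover an $s$-sparse combination of the first $N$ Prolate Spheroidal Wave Functions, for a Slepian parameter $c\ge1$ and $N\ge c/2$. For $N\le 8c$, Gosse's Chebyshev-preconditioned matrix is shown to have the Restricted Isometry Property with $O((s+\sqrt{cs})\log N)$ rows, in place of $c^2s$ times logarithms. A second preconditioner, which subtracts neighbouring samples, replaces $\sqrt{cs}$ by $s^2\log(1+\sqrt{c/s^3})$. Larger $N$ costs at most two further logarithms. For stable recovery and $s$ above a constant, the second bound is optimal up to logarithms among all sampling sets and decoders. If moreover $s\le c^{1/3-\alpha}$ for a fixed $\alpha>0$ and $N$ is polynomial in $c$, the least number of samples has the exact order $s^2\log^2c$.

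*Key words:* Slepian functions, compressed sensing, restricted isometry property, preconditioning, turning points.
*MSC:* 94A20; 94A12; 33E10; 60B20

## 1 Introduction

Compressed sensing (CS) recovers a signal having $s$ nonzero coefficients out of $N$ from far fewer than $N$ measurements. When the measurements are point values, the usual route is to bound the basis in $L^\infty$, deduce the Restricted Isometry Property (RIP), and decode by $\ell^1$ minimization. For an orthonormal system bounded by $K$, about $K^2s\log^2(K^2s)\log N$ random samples suffice [3]. An unbounded system can often be tamed by changing the sampling density and weighting the rows, as Rauhut and Ward did for Legendre polynomials [19]. The density that minimizes $K$ is also known [9,13].

Gosse [7] brought this method to the Prolate Spheroidal Wave Functions (PSWF) of Slepian and Pollak [21]. Up to logarithms, his Theorem 7 requires $cs$ uniformly distributed samples for about $2c/\pi$ functions. His Theorem 9 requires $c^2s$ Chebyshev samples for a larger family, which still has $O(c)$ members. Neither count is of smaller order than the number of unknowns. Finer pointwise estimates of PSWF are available [1,17], but we know of no later improvement of these recovery theorems.

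Better $L^\infty$ bounds alone cannot settle the problem. Eigenfunctions peak at their turning points, and no weight removes peaks which occur all over the domain. Burq, Dyatlov, Ward and Zworski [4] identified this obstacle for spherical harmonics, and Lecué and Mendelson [14] showed that spiky entries can defeat $\ell^1$ minimization. For PSWF with $N\ge c/2$, every density gives $K^2\gtrsim c^{1/3}$ (Corollary 1), so the theory of bounded systems stops at $sc^{1/3}$ samples. We show that stable recovery is governed instead by
$$
\mathfrak m(s,c)=s+s^2\log\Big(1+\sqrt{c/s^3}\Big).\tag{1}
$$
This is of order $s^2\log c$ for $s$ well below $c^{1/3}$, of order $\sqrt{cs}$ for $c^{1/3}\le s\le c$, and of order $s$ beyond.

In §2 we prove amplitude estimates which are uniform in the index and in $c\ge1$. They rely on the Liouville–Green transformation [16] and are in the spirit of the bounds of Koch and Tataru for the Hermite operator [12].

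In §3 we keep the matrix of [7, Theorem 9] and remove the restriction on its number of columns. Theorem 4 gives the RIP with $s+\sqrt{cs}$ rows, up to logarithms. A single factor $\log N$ suffices in the range treated in [7].

§4 contains the main result, Theorem 5: $\mathfrak m(s,c)$ samples suffice, with the same logarithmic factors. Some points are drawn in close pairs, and the preconditioner takes their difference. A PSWF varies slowly where it peaks, so the difference removes the peak and keeps almost all of the energy. The nearest precedent we know is the use of gradient samples in [18].

In §5 we prove that stable recovery needs at least a constant times $\mathfrak m(s,c)\log(2+c/s^3)$ samples, for any points and any decoder, when $N\ge c/2$ and $s$ exceeds a constant (Theorem 6). Corollary 2 lists ranges in which the upper and lower bounds agree up to constants. The lower bounds do not address identification from noiseless data.

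## 2 Prolate functions as eigenfunctions of a Schrödinger operator

### 2.1 Liouville form and notation

Throughout, $c\ge1$. The symbols $\lesssim$, $\asymp$ and $C$ refer to absolute constants, and $\|\cdot\|$ is the $L^2$ norm. The PSWF $\varphi_k$, $k\ge0$, form a real orthonormal basis of $L^2(-1,1)$. They are smooth on $[-1,1]$, alternately even and odd, and
$$
-((1-t^2)\varphi_k')'+c^2t^2\varphi_k=\chi_k\varphi_k,\qquad \chi_{k+1}>\chi_k\ge k(k+1).
$$
Put $I=(-\pi/2,\pi/2)$ and $u_k(\theta)=\sqrt{\cos\theta}\,\varphi_k(\sin\theta)$. The $u_k$ form an orthonormal basis of $L^2(I)$, and the Chebyshev law for $t=\sin\theta$ is the uniform law for $\theta$. We have $Hu_k=\chi_ku_k$, where
$$
H=\nabla^*\nabla+V=-\frac{d^2}{d\theta^2}-U+V,
$$
$$
\nabla f=f'+\tfrac12 f\tan\theta,\qquad U=\frac14+\frac1{4\cos^2\theta},\qquad V=c^2\sin^2\theta .
$$
Since $\nabla f=\sqrt{\cos\theta}\,(f/\sqrt{\cos\theta})'$, for $0\le\xi\le\theta<\pi/2$ there holds
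$$
|f(\theta)|\le|f(\xi)|+\int_\xi^\theta|\nabla f|,\qquad |f(\theta)|^2\le|f(\xi)|^2+2\int_\xi^\theta|f||\nabla f|.\tag{2}
$$
Together with the usual Sobolev inequality on $[-\pi/4,\pi/4]$, this gives
$$
\|f\|_\infty^2\lesssim\|f\|^2+\|f\|\,\|\nabla f\|.\tag{3}
$$

### 2.2 Amplitude estimates for spectral clusters

Given an energy $E\ge0$, set $\omega=c+\sqrt E$, $q=E-V$ and $p=\sqrt{|q|}$. Let $\theta_0$ be the zero of $q$ in $[0,\pi/2]$ if $E\le c^2$, and let $\theta_0=\pi/2$ otherwise. Write $d=\theta_0-\theta$.

**Lemma 1** *Let $f$ be a real combination of the $u_k$ with $|\chi_k-E|\le c$, and let $\|f\|=1$.*

*(1) $f^2\lesssim\omega/(p+\sqrt\omega)$ on $I$, and $\int_{\{q<0\}}|q|f^2\lesssim\omega$.*

*(2) If $0\le\theta<\theta'<\pi/2$ and $\cos\theta'\ge\max(\theta'-\theta,c^{-1/2})$, then $|f(\theta)-f(\theta')|^2\lesssim\omega(\theta'-\theta)$.*

*(3) Suppose $f=u_k$ and $E=\chi_k\ge2\omega$. Let $O=\{\theta\in[0,\theta_0):pd\ge\frac12\}$ and $\varrho=\max_O(pf^2+f'^2/p)$. Then $\varrho\lesssim\omega$ and $\varrho\int_Od\theta/p\lesssim1$.*

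**Proof:** By parity we work on $[0,\pi/2)$. Let $g=(H-E)f$, so that $\|g\|\le\omega$ and $f''=-(q+U)f-g$. In Steps 1 and 2 we assume $E\ge2\omega$.

*Step 1: the oscillatory zone.* On $[0,\theta_0)$ we have $q\ge c^2\sin d\,\sin(\theta_0+\theta)$. The last sine dominates both $\sin d$ and $\sin\theta\cos\theta$. Also $\cos\theta\ge\sin d$. Hence
$$
p\gtrsim cd,\qquad |q'|\lesssim q/d,\qquad|q''|\lesssim q/d^2,\qquad U\lesssim d^{-2}.\tag{4}
$$
The function $pd$ decreases to $0$ on this interval. Since $\theta_0\ge\sqrt E/\omega$ and $q(\theta_0/2)\ge E/2$, it exceeds $\frac12$ at $\theta_0/2$. Thus $O=[0,\theta_1]$ with $\theta_1>\theta_0/2$, and the values $p_1,d_1$ at $\theta_1$ satisfy $p_1d_1=\frac12$. Moreover $p^2\gtrsim\omega$ on $O$. Indeed, $q\ge E/2\ge\omega$ if $E\ge2c^2$, while otherwise $\omega\le3c$ and $p^2\gtrsim cpd\ge c/2$.

On $O$ put $v=p^{-1/2}$, $y=f/v$, $z=vf'-v'f$ and $W=y^2+z^2$. By (4), $|vv'|\lesssim1/(pd)\lesssim1$, so $W\asymp pf^2+f'^2/p$. Differentiation gives
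$$
y'=pz,\qquad z'=-py-by-vg,\qquad b=v(v''+Uv).
$$
Therefore $|W'|\le|b|W+2(W/p)^{1/2}|g|$. By (4), $|b|\lesssim1/(pd^2)$, so $\int_O|b|\lesssim1/(p_1d_1)=2$. Gronwall's lemma yields
$$
\max_OW\lesssim\min_OW+\|g\|\Big(\int_OW/p\Big)^{1/2}.\tag{5}
$$

We claim that $\int_OW/p\lesssim1$. For $\theta\in O$ let $Y=[\theta,\theta+1/(4p(\theta))]\subset[\theta,\theta+d(\theta)/2]$. By (4), on $Y$ we have $p\asymp p(\theta)$ and $|f''|\lesssim p^2|f|+|g|$. The elementary bound $f'(\theta)^2\lesssim|Y|^{-3}\int_Yf^2+|Y|\int_Yf''^2$ then gives
$$
f'(\theta)^2/p(\theta)^2\lesssim\int_Yp\,(f^2+g^2/\omega^2).
$$
A given $\xi$ lies in $Y$ only for $\theta$ in a set of length at most $1/(4p(\xi))$. Integrating in $\theta$ proves the claim.

Since $\int_O1/p\ge\theta_0/(2\sqrt E)\ge1/(2\omega)$, the claim gives $\min_OW\lesssim\omega$. By (5), $W\lesssim\omega$ on $O$, which proves the pointwise bound of (1) there. If $g=0$, then (5) shows that $W\asymp\varrho$ on $O$, and (3) of the lemma follows.

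*Step 2: the energy beyond $\theta_1$.* Let $G=\int_{\theta_1}^{\pi/2}|\nabla f|^2$. As $f\nabla f$ vanishes at $\pi/2$, integration by parts gives
$$
G+\int_{\theta_1}^{\pi/2}|q|f^2=\int_{\theta_1}^{\pi/2}fg-(f\nabla f)(\theta_1)+2\int_{\theta_1}^{\theta_0}qf^2 .
$$
The first two terms on the right are $O(\omega)$, by Step 1 and $\tan\theta_1\lesssim p_1$. By (2),
$$
\int_{\theta_1}^{\theta_0}qf^2\le p_1^2\big(2d_1f(\theta_1)^2+d_1^2G\big)\le C\omega+G/4 .
$$
Hence
$$
\int_{\theta_1}^{\pi/2}\big(|\nabla f|^2+|q|f^2\big)\lesssim\omega,\qquad f^2\lesssim\sqrt\omega\ \text{ on }[\theta_1,\pi/2),\tag{6}
$$
the second bound coming from the second inequality in (2). On $[\theta_1,\theta_0]$ the first inequality in (2) gives $f^2\lesssim f(\theta_1)^2+d_1G\lesssim\omega/p_1$, which is the required pointwise bound there.

*Step 3: conclusion.* If $E<2\omega$, put $\theta_1=0$. Then (6) follows from $\|\nabla f\|^2+\int Vf^2\le3\omega$ and the Sobolev inequality (3), and $p^2\le2\omega$ on $[0,\theta_0]$.

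In both cases, the pointwise bound remains to be proved only at points $\theta>\theta_0$ where $\kappa:=p(\theta)\ge2\sqrt\omega$. If $\theta\le\pi/2-2/\kappa$, take $Y=[\theta,\theta+1/\kappa]$. Otherwise take $Y=[\theta-1/\kappa,\theta]$, on which $q$ varies by at most $6c^2/\kappa^2<\kappa^2/2$. Either way, $|q|\ge\kappa^2/2$ and $\tan\le\kappa$ on $Y$. By Sobolev's inequality on $Y$ and (6),
$$
f(\theta)^2\lesssim\kappa^{-1}\int_Y(\kappa^2f^2+|\nabla f|^2)\lesssim\omega/\kappa .
$$

For part (2), put $h=\theta'-\theta$ and cut $[\theta,\theta']$ into at most three intervals. In the oscillatory zone, $f^2\lesssim\omega h$ where $p\ge1/h$, and $f'^2\lesssim\omega/h$ where $p\le1/h$. Beyond $\theta_1$, (6) bounds the integral of $|f'|$ by $C\sqrt{\omega h}+Ch\,\omega^{1/4}/\cos\theta'\lesssim\sqrt{\omega h}$. Each of the three increments is thus $O(\sqrt{\omega h})$. □

Maximizing $f(\theta)^2$ over $f$ in Lemma 1(1), we obtain
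$$
\sum_{|\chi_k-E|\le c}u_k^2\lesssim\frac{c}{|E-V|^{1/2}+\sqrt c}\quad(0\le E\le2c^2),\qquad u_k^2\lesssim1\quad(\chi_k\ge2c^2).\tag{7}
$$

## 3 Restricted Isometry Property with Chebyshev samples

From now on, $N\ge\max(2,c/2)$, $1\le s\le N$ and $0<\varepsilon<1$. (Upper bounds for smaller $N$ follow by deleting columns.) For a coefficient vector $x$ we write $f_x=\sum_{k<N}x_ku_k$. Let $A\ge1$ be the least number with $N/s\le(2+c/s)^A$, and set
$$
L=\log(N/\varepsilon),\qquad\Lambda=\min\{A^6,\ \log^2(c+s+1)\}.\tag{8}
$$
If $N\le8c$, then $A\le2$ and $\Lambda\le64$. If $s\le c^{1-\alpha}$ and $N\le c^\beta$, then $\Lambda$ is bounded in terms of $\alpha,\beta>0$.

### 3.1 Preliminaries on Compressed Sensing

Let $\sigma_s(x)$ be the $\ell^1$ distance from $x$ to the set of $s$-sparse vectors. The restricted isometry constant $\delta_s(\Psi)$ is the supremum of $|\|\Psi x\|_2^2-1|$ over $s$-sparse unit vectors.

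**Theorem 1** *(see [5]) Suppose $\delta_{2s}(\Psi)\le0.3$ and $\|\Psi x-y\|_2\le\eta$. Then any minimizer $x^*$ of $\|z\|_1$ subject to $\|\Psi z-y\|_2\le\eta$ satisfies*
$$
\|x-x^*\|_2\lesssim\sigma_s(x)/\sqrt s+\eta .\tag{9}
$$

The next definition expresses this guarantee without reference to an algorithm.

**Definition 1** *Points $\theta_1,\dots,\theta_m\in I$ are $(s,K)$-stable if there are weights $w_i\ge0$ with $\sum w_i\le1$, and maps $\Delta_\eta:\mathbb R^m\to\mathbb R^N$ for $\eta\ge0$, such that*
$$
\big\|x-\Delta_\eta\big((f_x(\theta_i)+e_i)_i\big)\big\|_2\le K\big(\sigma_s(x)/\sqrt s+\eta\big)
$$
*whenever $x\in\mathbb R^N$ and $\|e\|_w:=(\sum w_i|e_i|^2)^{1/2}\le\eta$.*

For independent copies $X_1,\dots,X_m$ of a random vector $X\in\mathbb R^D$ and a set $T\subset\mathbb R^D$, put
$$
Z(T)=\sup_{x\in T}\Big|\frac1m\sum_i\langle X_i,x\rangle^2-\mathbb E\langle X,x\rangle^2\Big| .
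$$

**Theorem 2** *(see [8, Theorem 2]) Let $T$ be the unit ball of a norm $|\cdot|$ satisfying*
$$
\Big|\frac{x+y}2\Big|^2+\lambda^{-2}\Big|\frac{x-y}2\Big|^2\le\frac{|x|^2+|y|^2}2 ,
$$
*whose dual norm $|\cdot|_*$ has type 2 constant $T_2$. Suppose $|X|_*\le R$ and $\mathbb E\langle X,x\rangle^2\le1$ on $T$. Then, for $m\ge2$, $\mathbb EZ(T)\le\gamma+\gamma^2$ with $\gamma=C\lambda^4T_2R\sqrt{\log m/m}$.*

Under the same hypotheses, Talagrand's inequality [22] gives, with probability at least $1-\varepsilon$,
$$
Z(T)\lesssim\mathbb EZ(T)+\sqrt{R^2\log(2/\varepsilon)/m}+R^2\log(2/\varepsilon)/m.\tag{10}
$$

**Theorem 3** *(see [3, Theorem 1.1]) Suppose $\|X\|_\infty\le1$ and $T\subset\{\|x\|_1\le\sqrt n\}$, with $n\ge1$. If $\delta>0$ is below an absolute constant and $m\ge C\delta^{-2}n\log(eD)\log^2(n/\delta)$, then $Z(T)\le C\delta(1+\sup_T\mathbb E\langle X,x\rangle^2)$ with probability at least $1-2e^{-\delta^2m/n}$.*

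### 3.2 Splitting the rows gives the RIP and exact recovery

Only a few PSWF can be large at the same point.

**Lemma 2** *For every $\theta\in I$ one can write $(u_k(\theta))_{k<N}=X'+X''$ so that, uniformly in $6\le r\le\infty$,*
$$
\|X'\|_2^2\lesssim\sqrt{cs},\qquad s^{1-2/r}\|X''\|_r^2\lesssim\sqrt{cs}+s(N/s)^{2/r}.
$$

**Proof:** Group the indices with $\chi_k<2c^2$ into the windows $jc\le\chi_k<(j+1)c$, and put $j_0=V(\theta)/c$. By (7), the sum of $u_k(\theta)^2$ over window $j$ is at most $C\sqrt{c/(1+|j-j_0|)}$. Let $X'$ consist of the windows with $|j-j_0|\le s$. Summation gives the first bound. The other windows contribute at most
$$
C^r\sum_{|j-j_0|>s}(c/|j-j_0|)^{r/4}\le6\,C^rs\,(c/s)^{r/4}
$$
to $\|X''\|_r^r$, and the indices with $\chi_k\ge2c^2$ contribute at most $C^rN$. The case $r=\infty$ follows in the limit. □

**Lemma 3** *Let $\Omega\subset I$ have measure $\ell>0$, and put $R^2=1+\ell(s+\sqrt{cs})$. Draw $m\ge C\Lambda R^2L$ points $\theta_i$ independently and uniformly in $\Omega$. With probability at least $1-\varepsilon$, every $2s$-sparse unit vector $x$ satisfies*
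$$
\Big|\frac\ell m\sum_if_x(\theta_i)^2-\int_\Omega f_x^2\Big|\le\frac1{10}.
$$

**Proof:** Let $X=\sqrt\ell\,(u_k(\theta))_{k<N}$, split as $X'+X''$ according to Lemma 2. Then $\mathbb E\langle X,x\rangle^2=\int_\Omega f_x^2\le\|x\|_2^2$.

Suppose first that $\Lambda=A^6$. Take $r=6A$, with conjugate exponent $r'$, and consider the norm
$$
|x|^2=\|x\|_2^2+s^{2/r-1}\|x\|_{r'}^2 .
$$
Norms of this kind are used in [8, §2]. They have $\lambda^2\lesssim r$ by the uniform convexity of $\ell^{r'}$, and $T_2\lesssim\sqrt r$ because the dual is a quotient of $\ell^2\oplus_2\ell^r$. A $2s$-sparse unit vector has $|x|^2\le3$. Since $(N/s)^{2/r}\le(2+c/s)^{1/3}$, Lemma 2 gives
$$
|X|_*^2\le\|X'\|_2^2+s^{1-2/r}\|X''\|_r^2\lesssim R^2 .
$$
By Theorem 2 and (10), it suffices that $m/\log m\ge CA^5R^2$ and $m\ge CR^2\log(2/\varepsilon)$. Both follow from the hypothesis, because $R^2\lesssim N$.

Suppose now that $\Lambda=\log^2(c+s+1)$. By Kashin's theorem [11], there is a Euclidean isometry $\mathcal U:\mathbb R^N\to\mathbb R^{2N}$ with $\|\mathcal Ux\|_1\gtrsim\sqrt N\|x\|_2$. By duality, as in [15], $X'=\mathcal U^{\mathsf T}b$ for some $b$ with $\|b\|_\infty\le CR/\sqrt N$. Take the shortest such $b$. Then
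$$
\langle X,x\rangle=\big\langle(X'',\sqrt{N/s}\,b),\ (x,\sqrt{s/N}\,\mathcal Ux)\big\rangle .
$$
The first vector on the right has entries $O(R/\sqrt s)$. The second has $\ell^1$ norm at most $\sqrt{8s}$ when $x$ is a $2s$-sparse unit vector. After rescaling, Theorem 3 applies with $D=3N$, $n=CR^2\lesssim c+s$ and a small absolute $\delta$. □

**Theorem 4** *Let $c\ge1$, $N\ge\max(2,c/2)$ and $1\le s\le N$. Draw $t_1,\dots,t_m$ independently from the Chebyshev law, and let $\Psi_{ik}=\sqrt{\pi/m}\,(1-t_i^2)^{1/4}\varphi_k(t_i)$ for $k<N$. If*
$$
m\ge C\Lambda\,(s+\sqrt{cs})\log(N/\varepsilon),
$$
*then $\delta_{2s}(\Psi)\le0.1$ with probability at least $1-\varepsilon$. In that event (9) holds, $\ell^1$ minimization recovers every $s$-sparse vector exactly from noiseless data, and the points are $(s,K_0)$-stable for an absolute $K_0$.*

**Proof:** Apply Lemma 3 with $\Omega=I$, then Theorem 1. Take $w_i=1/m$. □

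**Remark 1** *Theorem 9 of [7] concerns the same matrix, up to normalization. It assumes $m/\log m\gtrsim c^2s\log^2s\log N$, and $|\mu_k|\ge2^{-2\lfloor ec\rfloor}$ for $k<N$, where the $|\mu_k|$ are the singular values of the kernel $e^{ictt'}$ on $[-1,1]^2$. Taylor's formula gives $|\mu_k|\le2c^k/k!<2^{-2ec}$ for $k\ge6c$. The range of that theorem thus lies within $N\le7c$, where $\Lambda$ is a constant.*

## 4 Preconditioning the turning points with paired samples

### 4.1 Estimates on a graded mesh

Let $a(\theta)$ be the distance from $\theta$ to $\{0,\pm\pi/2\}$, and let $a_j=2^{-j}\pi/4$. Given $S\ge4$, let $j_*$ be the largest $j\ge0$ with $a_j\ge\sqrt{S^3/c}$, or $0$ if there is none. We divide $I$ as follows.

- The set $\Omega=\{a\le a_{j_*}\}$ has length $\ell=4a_{j_*}$.
- For $1\le j\le j_*$, the four components of $\{a_j<a<a_{j-1}\}$ are called *blocks*. Each has length $a_j$, and there are $\nu=4j_*$ blocks in all.
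- Each block $B$ is cut into $\lceil c|B|^2/S\rceil$ equal *cells*.

A cell in $B$ has length $h\asymp S/(ca)$, with $h\le|B|/S^2$ and $h^{-2}\ge cS$. Let $\Pi f$ equal the mean of $f$ on each cell, and $0$ on $\Omega$.

**Lemma 4** *If $S$ exceeds an absolute constant, then for every $k$:*

*(1) $|u_k(\theta)-u_k(\theta')|^2\lesssim S/|B|$ whenever $\theta,\theta'$ lie in one cell of the block $B$;*

*(2) $\int_{\{au_k^2>\lambda\}}d\theta/a\lesssim\lambda^{-2}$ for all $\lambda>0$;*

*(3) $\|\Pi u_k\|^2\lesssim1/S$.*

**Proof:** By parity we work on $(0,\pi/2)$. Write $u=u_k$, $E=\chi_k$ and $\zeta=q/(ca)^2$. Part (1) follows from Lemma 1(2) if $E<2c^2$, and from (7) otherwise.

On each half of $(0,\pi/2)$ we have $|q|/c^2=|e-\sin^2a|$, with $e=E/c^2$ or $e=1-E/c^2$. So $|\zeta|\le\delta\le\frac1{10}$ forces $|e/\sin^2a-1|\le3\delta$. This confines $\log\sin a$ to an interval of length $O(\delta)$, whence
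$$
\int_{\{|\zeta|\le\delta\}}\frac{d\theta}a\lesssim\delta\qquad(0<\delta\le\tfrac1{10}).\tag{11}
$$
If $E\ge2c^2$, then $\zeta\ge1$ and $u^2\lesssim1$. Otherwise $\omega\le3c$ and
$$
u^2\lesssim\omega/p\lesssim a^{-1}|\zeta|^{-1/2}.\tag{12}
$$
These facts give part (2) for $\lambda$ above an absolute constant. For smaller $\lambda$, the integral is at most $\|u\|^2/\lambda\lesssim\lambda^{-2}$.

For part (3), let $Y$ be a cell of length $h$, and let $3Y$ be its concentric triple. On $3Y$ we have $|q'|\lesssim c^2a$. So $q$ varies there by at most $C_1cS\le C_1h^{-2}$, for an absolute $C_1\ge1$. There are three kinds of cells.

*Cells with $\inf_Y|q|\le2C_1h^{-2}$.* These lie in $\{|\zeta|\le CS^{-2}\}$. By (11) and (12), the integral of $u^2$ over their union is $O(1/S)$. The same then holds for $(\Pi u)^2$.

*Other cells on which $q<0$.* Here $E<c^2$ and $|q|\ge cS$. By Lemma 1(1), the integral of $u^2$ over their union is $O(1/S)$.

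*Other cells on which $q>0$.* Here $q\ge h^{-2}$ on $3Y$, and $p$ is constant on $Y$ up to a bounded factor. Thus $d\ge h$ and $pd\ge1$ on $Y$. Also $E\ge8c$, which implies $E\ge2\omega$, so Lemma 1(3) applies on $Y$. Since $qu=-u''-Uu$,
$$
\int_Yu=-\Big[\frac{u'}q\Big]_{\partial Y}+\int_Yu'\Big(\frac1q\Big)'-\int_Y\frac{Uu}q .
$$
Now $q$ is monotone, and $hU\lesssim h/a^2\le1/h\le p$. So each term is $O(\sqrt\varrho\,p^{-3/2})$, and on $Y$
$$
(\Pi u)^2\lesssim\frac{\varrho}{p^3h^2}\asymp\frac\varrho p\cdot\frac1{S^2\zeta},\qquad\zeta\gtrsim S^{-2}.
$$
The points with $\zeta>\frac1{10}$ contribute $O(S^{-2})$ in total, because $\varrho\int_O1/p\lesssim1$. By (11) and (12), the remaining points contribute at most
$$
CS^{-2}\int_{\{S^{-2}\lesssim\zeta\le1/10\}}\zeta^{-3/2}\,\frac{d\theta}a\lesssim\frac1S .
$$
□

### 4.2 A deviation bound under a weak fourth moment

Applying Theorem 3 to the differenced rows would lose two logarithms. We avoid this loss by using Lemma 4(2). The proof below combines Maurey's empirical method, as in [20], with a level-set decomposition in the manner of Bourgain [2] and of Haviv and Regev [10]. We write $\mathbf P$ for a probability measure and its integral, and $\mathbf P_m$ for the empirical measure of $m$ independent samples.

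**Lemma 5** *Suppose $h_0,\dots,h_{N-1}$ satisfy $h_k^2\le M$ and $\mathbf P(|h_k|>t)\le Mt^{-4}$ for all $t>0$. If $m\ge CML$, then with probability at least $1-\varepsilon$ we have $|\mathbf P_mf^2-\mathbf Pf^2|\le\frac1{10}$ for every $f$ in the convex hull of the $\pm h_k$ with $\mathbf Pf^2\le1$.*

**Proof:** Let $\eta\le\frac14$ be a small absolute constant, fixed at the end. The constants implicit in $\lesssim$ do not depend on it. For $j\ge0$ set
$$
b_j=2^{-j}\sqrt M,\qquad\eta_j=2^{-j/5}\eta,\qquad D_j=\lceil2^j\eta_j^{-5/2}\rceil,
$$
$$
F_j(y)=\min(y^2,b_j^2)-\min(y^2,b_{j+1}^2).
$$
Then $y^2=\sum_jF_j(y)$ for $y^2\le M$. Let $\mathcal G_j$ be the set of averages of $D_j$ functions $\pm h_k$, repetitions allowed. It has at most $(2N)^{D_j}$ elements.

We need two events. By Chernoff's bound, $\mathbf P_m(|h_k|>b_j)\le2Mb_j^{-4}$ except with probability $\exp(-16^jm/(3M))$. Summing over $j$ and $k$, with probability at least $1-\varepsilon/2$ the measure $\mathbf Q=\mathbf P+\mathbf P_m$ satisfies
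$$
\mathbf Q(|h_k|>t)\le33Mt^{-4}\quad\text{for all }k\text{ and }t>0.\tag{13}
$$
Next, $0\le F_j\le b_j^2$. By Bernstein's inequality, a given $g\in\mathcal G_j$ satisfies
$$
|(\mathbf P_m-\mathbf P)F_j(g)|\le\eta_j(1+\mathbf PF_j(g))\tag{14}
$$
except with probability $2\exp(-\eta^22^{8j/5}m/(3M))$. Since $D_j\le2\eta^{-5/2}2^{3j/2}$ and $\frac32<\frac85$, (14) holds for all $j$ and $g$ with probability at least $1-\varepsilon/2$, once $m\ge C(\eta)ML$. Assume both events.

Fix $f$ and $j$. Write $f$ as the expectation of a random element of $\{\pm h_k\}$, and let $g\in\mathcal G_j$ be the average of $D=D_j$ independent copies. Put $t=\eta_jb_j$ and split each $h_k$ at the height $b=t\sqrt D$. By (13),
$$
\mathbf Q(h_k^21_{|h_k|>b})\lesssim Mb^{-2},\qquad\mathbf Q(h_k^61_{|h_k|\le b})\lesssim Mb^2 .
$$
Apply Chebyshev's inequality to the upper parts and the sixth-moment Marcinkiewicz–Zygmund inequality to the lower parts. This gives
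$$
\mathbb E_g\,\mathbf Q(|f-g|>t)\lesssim\frac M{b^2Dt^2}+\frac{Mb^2}{D^3t^6}=\frac{2M}{D^2t^4}\le\frac{2\eta_j}{b_j^2}.
$$
Choose $g$ attaining this bound. The function $F_j$ is $2b_j$-Lipschitz and vanishes on $[-b_j/2,b_j/2]$, so
$$
|F_j(f)-F_j(g)|\le b_j^21_{|f-g|>t}+32\eta_jf^2 .
$$
Hence $\mathbf Q|F_j(f)-F_j(g)|\lesssim\eta_j(1+\mathbf P_mf^2)$. By (14), the same bound holds for $|(\mathbf P_m-\mathbf P)F_j(f)|$. Summing over $j$ gives $|\mathbf P_mf^2-\mathbf Pf^2|\lesssim\eta(1+\mathbf P_mf^2)$, which proves the lemma for small $\eta$. □

### 4.3 Paired samples give the RIP and stable recovery

Take $S=C_0s$ with $C_0$ a large absolute constant, and let $R^2=1+\ell(s+\sqrt{cs})$. The matrix $\Psi$ has two kinds of independent rows.

- *Single samples.* For each of $m_1=\lceil C\Lambda R^2L\rceil$ rows, draw $\theta$ uniformly in $\Omega$. The entries are $\sqrt{\ell/m_1}\,u_k(\theta)$.
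- *Paired samples.* For each of $m_2=\lceil C\nu s^2L\rceil$ rows, draw a block $B$ uniformly among the $\nu$ blocks, then a cell of $B$ uniformly, then two independent uniform points $\theta,\theta'$ in that cell. The entries are
$$
\sqrt{\frac{\nu|B|}{2m_2}}\,\big(u_k(\theta)-u_k(\theta')\big).
$$

There are no pairs if $\nu=0$. The vector $\Psi x$ is computed from $m=m_1+2m_2$ point values of $\sum x_k\varphi_k$, by a preconditioner with at most two nonzero entries per row.

**Theorem 5** *Let $c\ge1$, $N\ge\max(2,c/2)$ and $1\le s\le N$, and let $\Lambda$ be as in (8). The scheme above uses*
$$
m\lesssim\Lambda\Big[s+s^2\log\Big(1+\sqrt{c/s^3}\Big)\Big]\log(N/\varepsilon)
$$
*samples. With probability at least $1-\varepsilon$, $\delta_{2s}(\Psi)\le0.3$ and the points are $(s,K_0)$-stable for an absolute $K_0$. In that event (9) holds, and $\ell^1$ minimization recovers every $s$-sparse vector exactly from noiseless data.*

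**Proof:** If $j_*=0$, then $c\lesssim s^3$, so $R^2\lesssim s+\sqrt{cs}\lesssim\mathfrak m(s,c)$. The claim is then Theorem 4. Assume $j_*\ge1$. Then $c\ge S^3$ and $\ell\le8\sqrt{S^3/c}$. Hence $R^2\lesssim s^2$ and $\nu\lesssim\log(1+\sqrt{c/s^3})$, which gives the bound on $m$.

Let $x$ range over the $2s$-sparse unit vectors. Each of the three events below is taken with failure probability $\varepsilon/3$. By Lemma 3, the contribution of the single samples to $\|\Psi x\|_2^2$ is within $\frac1{10}$ of $\int_\Omega f_x^2$.

For a pair, let $X_k=\sqrt{\nu|B|/2}\,(u_k(\theta)-u_k(\theta'))$. A cell $Y\subset B$ is chosen with probability $|Y|/(\nu|B|)$. Given $Y$, the mean of $(f_x(\theta)-f_x(\theta'))^2$ is twice the variance of $f_x$ on $Y$. Therefore
$$
\mathbb E\langle X,x\rangle^2=\int_{I\setminus\Omega}f_x^2-\|\Pi f_x\|^2\le1 .\tag{15}
$$
By Lemma 4(3), $\|\Pi f_x\|^2\le\|x\|_1^2\max_k\|\Pi u_k\|^2\le Cs/S\le\frac1{10}$ when $C_0$ is large.

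Lemma 4(1) gives $X_k^2\lesssim\nu s$. Both $\theta$ and $\theta'$ have density at most $2/(\nu a)$, so Lemma 4(2) gives $\mathbf P(X_k^2>\lambda)\lesssim\nu\lambda^{-2}$. Thus $h_k=\sqrt{2s}\,X_k$ satisfies the hypotheses of Lemma 5 with $M=C\nu s^2$. As $\|x\|_1\le\sqrt{2s}$, the variable $\langle X,x\rangle$ lies in the convex hull of the $\pm h_k$. So the contribution of the pairs is within $\frac1{10}$ of (15). Adding the three errors gives $\delta_{2s}\le0.3$.

Finally, give weight $\tilde w_i=\ell/m_1$ to each single point and $\tilde w_i=\nu|B|/m_2$ to each member of a pair. Sample errors $e_i$ perturb $\Psi x$ by at most $(\sum\tilde w_ie_i^2)^{1/2}$. The variable $\nu|B|$ is at most $\nu$ and has mean at most $\pi$. By Chernoff's bound, $\sum\tilde w_i\le5\pi$ except with probability $\varepsilon/3$. Theorem 1 then gives stability with $w_i=\tilde w_i/(5\pi)$. □

## 5 Lower bounds for arbitrary points and decoders

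### 5.1 Quasimodes are compressible

For $n\ge1$, call a complex function $g\in C_c^\infty(I)$ an *$n$-quasimode* if $\|g\|=1$ and $\|(H-E)g\|\le nc$ for some $E\in[0,c^2/8]$. For any $g\in C_c^\infty(I)$, define $x(g)\in\mathbb C^N$ by $x(g)_k=\langle g,u_k\rangle$ when $\chi_k<c^2/4$, and $x(g)_k=0$ otherwise. All indices with $\chi_k<c^2/4$ are below $N$, since $N\ge c/2$. Put $\tau(g)=g-f_{x(g)}$.

**Lemma 6** *Let $c\ge8$. Every $n$-quasimode satisfies $\|x(g)\|_1\lesssim\sqrt n$ and $\|\tau(g)\|\lesssim n/c$. Every finite family of $n$-quasimodes $g_b$ with disjoint supports satisfies $\sum_b|\tau(g_b)(\theta)|^2\lesssim n^2/c$ for all $\theta\in I$.*

**Proof:** We first count the eigenvalues in $[E',E'+c)$, for $0\le E'\le c^2/4$. Since $\int Vu_k^2\le\chi_k$, each corresponding $u_k$ has at least half of its mass in $\{V\le2E'+2c\}$. On this set $\cos\theta\ge\frac12$. Integrating (7) over it with $v=c\sin\theta$ bounds the count by
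$$
C\int_{v^2\le2E'+2c}\frac{dv}{|E'-v^2|^{1/2}+\sqrt c}\lesssim1 .
$$
The Cauchy–Schwarz inequality now gives
$$
\|x(g)\|_1^2\le2\sum_{\chi_k<c^2/4}\Big(1+\frac{(\chi_k-E)^2}{n^2c^2}\Big)^{-1}\lesssim n .
$$

Let $\mathcal Tz=\sum_bz_b\tau(g_b)$. The functions $(H-E_b)g_b$ have disjoint supports, and $\tau$ is a spectral projection of $H$. For a unit vector $z$ it follows that
$$
\tfrac14c^2\|\mathcal Tz\|\le\|H\mathcal Tz\|\le\tfrac18c^2\|\mathcal T\|+nc .
$$
Hence $\|\mathcal T\|\le8n/c$ and $\|H\mathcal T\|\le2nc$. By (3) and $\|\nabla f\|^2\le\|f\|\|Hf\|$, we get $|\mathcal Tz(\theta)|^2\lesssim n^2/c$. It remains to maximize over $z$. □

Fix a real $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$ and $\psi(\frac12)\ne0$. For an interval $Y=(\theta_Y,\theta_Y+h)\subset(0,\Theta)$ with $\Theta\le\frac14$, put $\psi_Y(\theta)=h^{-1/2}\psi((\theta-\theta_Y)/h)$. Then $V(\theta_Y)\le c^2/16$ and
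$$
\|(H-V(\theta_Y))\psi_Y\|\lesssim h^{-2}+c^2\Theta h.\tag{16}
$$

**Corollary 1** *Let $c$ be large and $N\ge c/2$. If $\rho$ is a probability density on $I$ and $u_k^2\le K^2\rho$ for all $k<N$, then $K^2\gtrsim c^{1/3}$.*

**Proof:** Let $Y$ have length $c^{-2/3}$ and centre $\theta\in[\frac1{16},\frac18]$. By (16), $\psi_Y$ is a $Cc^{1/3}$-quasimode. Lemma 6 gives
$$
c^{1/3}\asymp|\psi_Y(\theta)|\lesssim c^{1/6}\max_{k<N}|u_k(\theta)|+c^{-1/6}.
$$
Thus $K^2\rho\gtrsim c^{1/3}$ on $[\frac1{16},\frac18]$, and we integrate. □

### 5.2 The necessary number of samples

**Theorem 6** *For every $K\ge1$ there are $s_0,\gamma>0$ such that the following holds whenever $c\ge1$, $N\ge c/2$ and $s_0\le s\le N$.*

*(1) Every $(s,K)$-stable family of $m$ points satisfies $m\ge\gamma\,\mathfrak m(s,c)\log(2+c/s^3)$.*

*(2) If $s\le c$ and $m\le\gamma\sqrt{cs}\,\log(2\min(s,c/s))$, then $m$ independent Chebyshev points fail to be $(s,K)$-stable with probability at least $\frac12$.*

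**Proof:** Consider stable points, and write $\|f\|_w$ for the weighted norm of the samples of $f$. The vectors $x$ and $0$ can both produce zero data at noise level $\|f_x\|_w$. Hence
$$
\|x\|_2\le K\big(\sigma_s(x)/\sqrt s+2\|f_x\|_w\big).
$$
In particular $m\ge s$, which proves part (1) when $s>c$. Assume $s\le c$ from now on. If $g\in C_c^\infty(I)$ vanishes at all sampling points, apply the last inequality to the real and imaginary parts of $x(g)$. This gives
$$
\|g\|\le\|\tau(g)\|+2K\|x(g)\|_1/\sqrt s+4K\|\tau(g)\|_w .\tag{17}
$$
Let $\kappa>0$ be small in terms of $K$, and put $n=\lfloor\kappa s\rfloor$. Choose $s_0$ so that $n\ge1/\kappa$. Then $\mu:=\min(n,c/n)\ge1/\kappa$.

*Step 1: few short intervals are empty.* Put $h=(nc)^{-1/2}$ and $\Theta=\min(\frac14,\sqrt{n^3/c})$. The interval $(0,\Theta)$ contains $J\asymp\min(\sqrt{nc},n^2)$ disjoint intervals $Y$ of length $h$. By (16), each $\psi_Y$ is a $Cn$-quasimode.

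Suppose $J_0\ge1$ of these intervals contain no sampling point. By Lemma 6 and $\sum w_i\le1$, one of them has $\|\tau(\psi_Y)\|_w^2\lesssim n^2/(cJ_0)$. Then (17) gives $1\lesssim K(\sqrt\kappa+n/\sqrt{cJ_0})$. For small $\kappa$ we conclude that
$$
J_0\lesssim K^2n^2/c\lesssim K^2J/\mu.\tag{18}
$$
So $J_0\le J/2$, and $m\ge J/2$. This proves part (1) when $c/s^3$ is bounded in terms of $K$.

For part (2), suppose $m\le(\log\mu)/(2h)$. Each interval is then empty with probability $(1-h/\pi)^m\ge\mu^{-1/2}$. These events are pairwise negatively correlated, and $J\gtrsim\mu$. By Chebyshev's inequality, $J_0\ge J\mu^{-1/2}/2$ with probability at least $\frac12$. For small $\kappa$ this is incompatible with (18). Since $\mu^3\ge2\min(s,c/s)$, part (2) follows.

*Step 2: intervals that need logarithmically many points.* Let $a\le\frac18$ be a number such that $D=ca^2/n^3$ is large in terms of $K$. Cut $(a,2a)$ into $n^2$ intervals of length $h=a/n^2$, and let $Y$ be one of them. Put $p_*=ca/n$, so that
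$$
p_*^2=Dnc,\qquad p_*/h=nc,\qquad h^{-2}=nc/D .
$$
For a large absolute constant $\Gamma$ and integers $0\le j<D/\Gamma$, define
$$
E_j=\sup_YV+p_*^2+j\Gamma nc,\qquad p_j=\sqrt{E_j-V},\qquad g_j(\theta)=\psi_Y(\theta)\exp\Big(i\int_{\theta_Y}^\theta p_j\Big).
$$
Then $E_j\le6c^2a^2\le c^2/8$. In the variable $y=(\theta-\theta_Y)/h\in(0,1)$, the function $p_j/p_*$ is at least $1$ and is bounded in $C^2$ by an absolute constant. Since
$$
|(H-E_j)g_j|=|\psi_Y''+2ip_j\psi_Y'+ip_j'\psi_Y+U\psi_Y|,
$$
each $g_j$ is a $Cn$-quasimode. The $y$-derivative of the phase of $g_j\overline{g_l}$ is $(j-l)\Gamma p_*/(p_j+p_l)$. Two integrations by parts give $|\langle g_j,g_l\rangle|\lesssim(\Gamma|j-l|)^{-2}$ for $j\ne l$. We fix $\Gamma$ so that $\|\sum z_jg_j\|\ge\frac12\|z\|_2$ for all $z$.

Suppose $Y$ contains $r$ sampling points and $25^r<D/\Gamma$. We use a volume argument familiar from Gelfand widths [6]. The real vectors $z$ for which $\sum z_jg_j$ vanishes at these points form a subspace $F$ of codimension at most $2r$. The unit ball of the quotient $\ell^1/F$ contains at most $5^{2r}$ points with mutual distances above $\frac12$. So two distinct coordinate vectors are within distance $\frac12$ modulo $F$. This produces $z\in F$ with $\|z\|_1\le\frac52$ and $\|z\|_2\ge\sqrt2-\frac12$.

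Apply (17) to $g=\sum z_jg_j$, using Lemma 6 for each $g_j$ separately. We get
$$
1\lesssim K(\sqrt\kappa+n/\sqrt c)\le K(\sqrt\kappa+D^{-1/2}),
$$
which is false for small $\kappa$ and large $D$. Therefore $r\gtrsim\log D$, and $(a,2a)$ contains at least a constant times $n^2\log D$ points.

If $c/s^3$ is large in terms of $K$, this applies to every dyadic $a\in[(n^3/c)^{1/4},\frac18]$, with $D\ge\sqrt{c/n^3}$. Summing over $a$ gives $m\gtrsim n^2\log^2(c/n^3)$. This is part (1) in the remaining case. □

**Corollary 2** *Fix $\alpha,\beta>0$ and $K\ge\max(1,K_0)$. Let $c/2\le N\le c^\beta$ and $s_0(K)\le s\le N$. The following hold with constants depending only on $K,\alpha,\beta$.*

*(1) If $s\le c^{1/3-\alpha}$, the least size of an $(s,K)$-stable family is of order $s^2\log^2c$, and paired sampling attains this order.*

*(2) If $c^\alpha\le s\le c^{1-\alpha}$, the least number of independent Chebyshev points that are $(s,K)$-stable with probability at least $\frac34$ is of order $\sqrt{cs}\,\log c$.*

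**Proof:** In both ranges $\Lambda$ is bounded and $\log N\asymp\log c$. Compare Theorems 4 and 5, for $\varepsilon=\frac14$, with Theorem 6. □

## 6 Conclusion and outlook

The sample count $c^2s$ of [7, Theorem 9] can be lowered to $s+\sqrt{cs}$, up to logarithms, without changing the algorithm. Differences of neighbouring samples lower it further to $\mathfrak m(s,c)$. For $N\ge c/2$ and $s\ge s_0(K)$, no $(s,K)$-stable method improves on this by more than logarithmic factors. For $s\le c^{1/3-\alpha}$ and $N$ polynomial in $c$, the logarithms match as well.

Some questions remain open. For $c^{1/3}\le s\le c$ and $N\asymp c$, the upper and lower bounds for arbitrary points differ by one factor $\log c$. The lower bounds use robustness to noise, and we do not know whether exact $\ell^1$ recovery from noiseless data can succeed with fewer points. The constants have not been optimized, and the paired scheme has not been tested numerically.

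## References

[1] A. Bonami, A. Karoui, *Uniform approximation and explicit estimates for the prolate spheroidal wave functions*, Constr. Approx. **43** (2016) 15–45.

[2] J. Bourgain, *An improved estimate in the restricted isometry problem*, Lecture Notes in Math. **2116** (2014) 65–70.

[3] S. Brugiapaglia, S. Dirksen, H.C. Jung, H. Rauhut, *Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs*, Appl. Comput. Harmon. Anal. **53** (2021) 231–269.

[4] N. Burq, S. Dyatlov, R. Ward, M. Zworski, *Weighted eigenfunction estimates with applications to compressed sensing*, SIAM J. Math. Anal. **44** (2012) 3481–3501.

[5] E.J. Candès, *The restricted isometry property and its implications for compressed sensing*, C. R. Acad. Sci. Paris, Sér. I **346** (2008) 589–592.

[6] S. Foucart, A. Pajor, H. Rauhut, T. Ullrich, *The Gelfand widths of $\ell_p$-balls for $0<p\le1$*, J. Complexity **26** (2010) 629–640.

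[7] L. Gosse, *Compressed sensing with preconditioning for sparse recovery with subsampled matrices of Slepian prolate functions*, Ann. Univ. Ferrara **59** (2013) 81–116. Theorem numbers refer to the preprint.

[8] O. Guédon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann, *Majorizing measures and proportional subsets of bounded orthonormal systems*, Rev. Mat. Iberoam. **24** (2008) 1075–1095. Theorem numbers refer to arXiv:0801.3556.

[9] J. Hampton, A. Doostan, *Compressive sampling of polynomial chaos expansions: convergence analysis and sampling strategies*, J. Comput. Phys. **280** (2015) 363–386.

[10] I. Haviv, O. Regev, *The restricted isometry property of subsampled Fourier matrices*, Lecture Notes in Math. **2169** (2017) 163–179.

[11] B.S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. **41** (1977) 334–351.

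[12] H. Koch, D. Tataru, *$L^p$ eigenfunction bounds for the Hermite operator*, Duke Math. J. **128** (2005) 369–392.

[13] F. Krahmer, R. Ward, *Stable and robust sampling strategies for compressive imaging*, IEEE Trans. Image Process. **23** (2014) 612–622.

[14] G. Lecué, S. Mendelson, *Sparse recovery under weak moment assumptions*, J. Eur. Math. Soc. **19** (2017) 881–904.

[15] Yu. Lyubarskii, R. Vershynin, *Uncertainty principles and vector quantization*, IEEE Trans. Inform. Theory **56** (2010) 3491–3501.

[16] F.W.J. Olver, **Asymptotics and special functions**, Academic Press, 1974.

[17] A. Osipov, *Certain inequalities involving prolate spheroidal wave functions and associated quantities*, Appl. Comput. Harmon. Anal. **35** (2013) 359–393.

[18] J. Peng, J. Hampton, A. Doostan, *On polynomial chaos expansion via gradient-enhanced $\ell_1$-minimization*, J. Comput. Phys. **310** (2016) 440–458.

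[19] H. Rauhut, R. Ward, *Sparse Legendre expansions via $\ell_1$-minimization*, J. Approx. Theory **164** (2012) 517–533.

[20] M. Rudelson, R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math. **61** (2008) 1025–1045.

[21] D. Slepian, H.O. Pollak, *Prolate spheroidal wave functions, Fourier analysis and uncertainty. I*, Bell System Tech. J. **40** (1961) 43–63.

[22] M. Talagrand, *New concentration inequalities in product spaces*, Invent. Math. **126** (1996) 505–563.
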